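\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}^{m\times n\times m\times n}}

\begin{document}
\title{\bf The Number of Spurious Local Solutions for Extreme M-Eigenvalues of Elastic Type Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest M-eigenvalue of an $m\times n\times m\times n$ elastic type tensor can be obtained by minimizing an unconstrained function of Auchmuty type. For matrices, this function has no spurious local minimizers. This paper asks how many it can have for tensors. Let $L(m,n)$ be the largest possible number of nontrivial strict local minimizers, counted up to scaling and signs. For all $m,n\ge2$, we prove that
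$$\frac1{72}\sum_{k\ge0}2^k\binom mk\binom nk\le L(m,n)\le\frac18\sum_{k\ge0}4^k\binom mk\binom nk .$$
Hence $L(m,n)$ has exact order $n^m$ for every fixed $m\ge 2$, and the exponential growth rate of $L(n,n)$ lies between $3+2\sqrt2$ and $9$. On an open set of tensors, these minimizers give pairwise distinct M-eigenvalues, and each of them attracts descent iterations. Finally, we treat positive definite elasticity tensors and tensors with nearly equal positive entries.

\smallskip
\noindent{\bf Keywords:} Hierarchically symmetric tensors; M-eigenvalues; Spurious local minimizers; Biquadratic forms; Delannoy numbers

\noindent{\bf AMS Subject Classification (2020):} 15A18, 15A69, 90C23, 90C26.
\end{abstract}

\section{Introduction}

Optimizing a biquadratic form over two unit spheres is a basic problem in elasticity, where it decides strong ellipticity \cite{HDQ09,QDH09}, and in the study of quantum entanglement \cite{DLMO07}. Its critical values are the M-eigenvalues of a fourth order tensor. We use the terminology of \cite{DS26} and write $[n]=\{1,\ldots,n\}$.

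\begin{definition}
A real tensor $\A=(a_{ijkl})$ with $i,k\in[m]$ and $j,l\in[n]$ is {\bf hierarchically symmetric}, or of {\bf elastic type}, if $a_{ijkl}=a_{kjil}=a_{ilkj}$ for all indices. These tensors form the space $\HH$, and $\A\x\y\x\y=\sum a_{ijkl}x_iy_jx_ky_l$.
\end{definition}

\begin{definition}[\cite{HDQ09,QDH09}]
A real number $\lambda$ is an {\bf M-eigenvalue} of $\A\in\HH$ if some unit vectors $\x\in\R^m$ and $\y\in\R^n$ satisfy
$$\A\cdot\y\x\y=\lambda\x,\qquad \A\x\y\x\cdot=\lambda\y,$$
where the dot marks the index that is not contracted.
\end{definition}

Thus the M-eigenvalues are the critical values of the Rayleigh quotient
$$R_\A([\x],[\y])=\frac{\A\x\y\x\y}{\|\x\|^2\|\y\|^2}\qquad\text{on } X=\R P^{m-1}\times\R P^{n-1}.$$

\begin{definition}
A {\bf peak} of $\A$ is a strict local maximizer of $R_\A$ on $X$. The supremum of the number of peaks over $\A\in\HH$ is denoted by $L(m,n)$.
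\end{definition}

Ling et al.\ \cite{LNQY09} showed that computing the largest M-eigenvalue $\lambda^*$ is NP-hard. Small problems can be solved by listing all M-eigenpairs \cite{DLS26}, while large ones are treated by local iterations such as the power method of Wang et al.\ \cite{WQZ09}. Recently, Du and Song \cite{DS26} adapted a variational principle of Auchmuty \cite{A91} and applied a memory gradient method (MGM) to
\begin{equation}\label{model}
f_t(\x,\y)=\frac14\|\x\|^4\|\y\|^4-\frac12\A\x\y\x\y-\frac t2\|\x\|^2\|\y\|^2 ,
\end{equation}
where $t$ is a shift. If $\lambda^*+t>0$, a global minimizer of $f_t$ yields $\lambda^*$. Their convergence theorem, however, concerns stationary points, and for large $t$ every peak produces a local minimizer. The distinction is harmless for matrices, since $L(1,n)=1$. We therefore ask how many different local solutions the model \eqref{model} can offer to a descent method.

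Several related quantities have been studied. Friedland and Ottaviani \cite{FO14} counted the complex critical points for generic partially symmetric tensors. Kozhasov \cite{K18} showed that all eigenvectors of a fully symmetric tensor can be real. Expected numbers of critical points or local minima for Gaussian tensors were studied in \cite{DH16,M24}, and Lasserre \cite{L26} investigated forms on one sphere that have no spurious local minima. The best lower bounds for $L(m,n)$ that we could extract from the literature count global optima, namely the isolated zeros of nonnegative biquadratic forms. A sum of $m+n-2$ squares can have $\binom{m+n-2}{m-1}$ such zeros, which is the degree of the Segre variety. For $m=n=3$, Quarez \cite{Q15} proved that a finite zero set has at most $10$ points, and Buckley and \v Sivic \cite{BS20} attained this number. For fixed $m$, the Segre degree has order $n^{m-1}$, whereas the number of complex critical points has order $n^m$.

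In this paper we close that gap. In terms of the Delannoy numbers
$$D(a,b)=\sum_{k\ge0}2^k\binom ak\binom bk,$$
we prove that, for all $m,n\ge2$,
\begin{equation}\label{main}
\max\Big\{D(m-1,n-1),\ \frac{D(m,n)}{72}\Big\}\le L(m,n)\le\frac18\sum_{k\ge0}4^k\binom mk\binom nk .
\end{equation}
For fixed $m$, a fixed positive proportion of all complex M-eigenpairs can therefore be real local maxima. This happens although at a local maximum $\y$ must belong to the largest of the $n$ eigenvalues of the matrix $\A\x\cdot\x\cdot$. For $m=n$, the base $4$ given by the Segre degree is improved to $3+2\sqrt2\approx5.83$. We also obtain $L(2,2)=3$ and $L(3,3)\ge13$. The upper bound is a short consequence of \cite{FO14} and Morse theory. The lower bounds are the main contribution.

The paper proceeds as follows. Section 2 relates peaks to the model \eqref{model} and proves the upper bound. Section 3 constructs tensors with many peaks and proves \eqref{main}. Section 4 treats special classes and tabulates the bounds. Section 5 states what remains open.

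\section{Local minimizers of the unconstrained model for elastic type tensors}

Throughout, $\|\cdot\|$ is the Euclidean norm, $[\x]$ is the line spanned by $\x$, and $\overline U$ and $\partial U$ are the closure and the boundary of $U$. A biquadratic form is a polynomial that is homogeneous of degree two in $\x$ and in $\y$. Each such form equals $\A\x\y\x\y$ for exactly one $\A\in\HH$.

The function $f_t$ vanishes when $\x={\bf0}$ or $\y={\bf0}$, and these trivial points give no M-eigenvalue. At the other points $\z=(\x,\y)$, put
$$\pi(\z)=\big(\|\x\|^2\|\y\|^2,([\x],[\y])\big)\in(0,\infty)\times X .$$
The map $\pi$ is a submersion, and its fibers are the orbits of $(\x,\y)\mapsto(\omega\x,\pm\y/\omega)$, $\omega\neq0$. Moreover, $f_t=\phi\circ\pi$, where
\begin{equation}\label{phi}
\phi(s,p)=\frac14\big(s-R_\A(p)-t\big)^2-\frac14\big(R_\A(p)+t\big)^2 .
\end{equation}
One step of MGM has the form
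\begin{equation}\label{iter}
(\tilde\x,\tilde\y)=\z_k+\alpha_k{\bf d}_k,\qquad \z_{k+1}=(\omega\tilde\x,\tilde\y/\omega),\qquad \omega=\sqrt{\|\tilde\y\|/\|\tilde\x\|}.
\end{equation}
The next result holds for any choice of the directions ${\bf d}_k$.

\begin{theorem}\label{th21}
Let $\A\in\HH$ and $t\in\R$.

(1) A point $(s,p)$ is a strict local minimizer of $\phi$ if and only if $p$ is a peak and $s=R_\A(p)+t>0$.

(2) Let $p$ be a peak that is an isolated critical point of $R_\A$, and let $\lambda=R_\A(p)>-t$. Then there is a nonempty open set $W\subset\R^{m+n}$ with the following property. If a sequence \eqref{iter} starts in $W$ and satisfies
\begin{equation}\label{desc}
f_t(\z_k+\alpha{\bf d}_k)\le f_t(\z_k)\quad(0\le\alpha\le\alpha_k),\qquad \liminf_{k\to\infty}\|\nabla f_t(\z_k)\|=0,
\end{equation}
then $\|\x_k\|^2\|\y_k\|^2-t\to\lambda$.
\end{theorem}

\begin{proof}
(1) At a local minimizer, $\partial\phi/\partial s=0$ gives $s=R_\A(p)+t$. Restricting $\phi$ to the graph of $R_\A+t$ shows that a strict local minimizer comes from a peak. The converse follows from \eqref{phi}.

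(2) Put $w^*=(\lambda+t,p)$. Choose a compact neighborhood $V$ of $w^*$ in which $w^*$ is the only minimizer and the only critical point of $\phi$. Let $c=\min\{0,\min_{\partial V}\phi\}>\phi(w^*)$ and $W=\pi^{-1}\{w\in V:\phi(w)<c\}$.

If $\z_k\in W$, then $f_t<c\le0$ on the segment in \eqref{desc}. So $\pi$ is defined on this segment, and its image does not meet $\partial V$. Rescaling preserves $\pi$, and hence $\z_{k+1}\in W$. Since $\|\x_k\|=\|\y_k\|$ for $k\ge1$, the sequence is bounded. A subsequence converges to a critical point of $f_t$, whose image in $V$ must be $w^*$. By monotonicity, $f_t(\z_k)\to\phi(w^*)$. Therefore $\pi(\z_k)\to w^*$.
\end{proof}

\begin{Remark}
The second condition in \eqref{desc} is the conclusion of \cite[Theorem 3.3]{DS26}. The first is compatible with the Wolfe line search. Indeed, $f_t$ is bounded below, so along a descent direction the Armijo inequality first becomes an equality at some $\bar\alpha>0$. The mean value theorem then gives a Wolfe step in $(0,\bar\alpha)$.
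\end{Remark}

To bound the number of peaks, we need two lemmas. Put
$$N(m,n)=\sum_{k\ge1}4^{k-1}\binom mk\binom nk .$$

\begin{lemma}\label{generic}
For all $\A$ in an open dense subset of $\HH$, the function $R_\A$ has at most $N(m,n)$ critical points, all nondegenerate and with pairwise distinct values. We call these tensors generic.
\end{lemma}

\begin{proof}
If $m=1$ or $n=1$, take the matrices with simple spectrum. Let $m,n\ge2$. By \cite[Section 4]{FO14}, a tensor in $S^2\mathbb C^m\otimes S^2\mathbb C^n$ outside a proper algebraic subset has finitely many pairs $([\x],[\y])$ with $\A\cdot\y\x\y\in\mathbb C\x$ and $\A\x\y\x\cdot\in\mathbb C\y$. Their number is the coefficient of $u^{m-1}v^{n-1}$ in
$$\frac{(u+2v)^m-u^m}{2v}\cdot\frac{(2u+v)^n-v^n}{2u}
=\sum_{a<m,\ b<n}(u+2v)^a(2u+v)^bu^{m-1-a}v^{n-1-b}.$$
This coefficient is $\sum_{a<m,\,b<n}\sum_k4^k\binom ak\binom bk=N(m,n)$.

At every $p\in X$, the differentials $dR_\B(p)$ with $\B\in\HH$ span the cotangent space. By Sard's theorem and compactness of $X$, the function $R_\A$ is Morse for an open dense set of $\A$. On this set, the critical points $p_i$ and their values $\lambda_i$ are locally smooth functions of $\A$, with $d\lambda_i(\B)=R_\B(p_i)$. The functions $R_\B$ separate the points of $X$. Thus $\lambda_i-\lambda_j$ has nonzero differential for $i\ne j$, and its zero set is nowhere dense.
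\end{proof}

\begin{definition}
Let $F$ be a continuous function on a manifold. A nonempty open set $U$ with compact closure is a {\bf well} of $F$ if every minimizer of $F$ on $\overline U$ lies in $U$.
\end{definition}

Equivalently, $F$ takes a smaller value at some point of $U$ than at every point of $\partial U$. A well of $F$ is therefore a well of every continuous function that is uniformly close enough to $F$ on $\overline U$.

\begin{lemma}\label{wells}
(1) If $\A$ has $r$ peaks, then $-R_\A$ has $r$ pairwise disjoint wells, which can be chosen arbitrarily small around the peaks.

(2) If $-R_\A$ has $r$ pairwise disjoint wells, then every generic tensor close enough to $\A$ has a peak in each of them.

(3) Let $E$ be a biquadratic form, and let $Q_1,Q_2$ be positive definite quadratic forms. If $E(\x,\y)/(Q_1(\x)Q_2(\y))$ has $r$ pairwise disjoint wells on $X$, then $L(m,n)\ge r$.
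\end{lemma}

\begin{proof}
For (1), take small balls. For (2), each well contains a local maximizer of the perturbed quotient, and this maximizer is strict because the critical points are isolated. For (3), transform $Q_1,Q_2$ linearly into $\|\x\|^2,\|\y\|^2$ and apply (2) to the tensor of $-E$.
\end{proof}

\begin{theorem}\label{upper}
For all $m,n\ge1$,
$$L(m,n)\le1+\frac18\sum_{k\ge2}4^k\binom mk\binom nk .$$
Moreover, the tensors in some nonempty open set have exactly $L(m,n)$ peaks, all nondegenerate and with pairwise distinct M-eigenvalues.
\end{theorem}

\begin{proof}
By Lemma \ref{wells}, it suffices to consider generic $\A$. Let $c_i$ be the number of critical points of index $i$, and let $b_i$ be the Betti numbers of $X$ modulo $2$. Then $\sum b_i=mn$ and $b_{m+n-2}=1$. The Morse inequalities \cite{M63} give
$$\sum_ic_i\tau^i=\sum_ib_i\tau^i+(1+\tau)P(\tau),$$
where $P$ has nonnegative coefficients. Hence
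$$c_{m+n-2}\le1+P(1)\le1+\frac{N(m,n)-mn}2 ,$$
which is the stated bound. The supremum is thus attained by a generic tensor, and then by all tensors near it.
\end{proof}

By Theorems \ref{th21} and \ref{upper}, for such a tensor and large $t$, each of $L(m,n)$ different M-eigenvalues is the limit of the iteration \eqref{iter}--\eqref{desc} from an open set of starting points. Only one of them is $\lambda^*$.

\section{A Delannoy construction and its lower bounds}

In this section, we first construct a polynomial with many wells on an affine space. We then combine it with a construction for $m=2$ to prove \eqref{main}. Recall from \cite{BS05} that $D(a,b)$ counts the lattice paths from $(0,0)$ to $(a,b)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. In particular,
\begin{equation}\label{rec}
D(a,b)=D(a-1,b)+D(a,b-1)+D(a-1,b-1)\qquad(a,b\ge1).
\end{equation}
The defining sum also gives
\begin{equation}\label{gf}
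\sum_{b\ge0}D(a,b)v^b=\frac{(1+v)^a}{(1-v)^{a+1}} .
\end{equation}

Fix $a,b\ge0$. We identify $\R^a\times\R^b$ with the pairs $(\xi,\zeta)$ of real monic polynomials of degrees $a$ and $b$ in a variable $\tau$. For $\eta,\varepsilon>0$, define
\begin{equation}\label{F}
h_i(\xi,\zeta)=\xi(i)\zeta(i)-\eta^2\xi'(i)\zeta'(i),\qquad F(\xi,\zeta)=\sum_{i=1}^{a+b+1}\varepsilon^ih_i(\xi,\zeta)^2 .
\end{equation}

\begin{theorem}\label{del}
For every sufficiently small $\eta>0$, and then every sufficiently small $\varepsilon>0$, the polynomial $F$ has $D(a,b)$ pairwise disjoint wells.
\end{theorem}

\begin{proof}
The case $a=b=0$ is trivial. Call a pair of sets $(I,J)$ admissible if $|I|=a$, $|J|=b$ and $I\cup J=[T]$ for some $T$. Read $i\in[T]$ as the step $(1,0)$, $(0,1)$ or $(1,1)$ according as $i$ lies in $I\setminus J$, $J\setminus I$ or $I\cap J$. This shows that there are $D(a,b)$ admissible pairs. We construct a well near each of the distinct points
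$$\xi_I=\prod_{i\in I}(\tau-i),\qquad \zeta_J=\prod_{j\in J}(\tau-j).$$

Step 1: local coordinates. Write
\begin{equation}\label{chart}
\xi=\xi_I\Big(1+\eta\sum_{i\in I}\frac{u_i}{\tau-i}\Big),\qquad
\zeta=\zeta_J\Big(1+\eta\sum_{j\in J}\frac{v_j}{\tau-j}\Big).
\end{equation}
By Lagrange interpolation, $(u,v)$ are affine coordinates on $\R^a\times\R^b$. For $i\in I$, we have $\xi(i)=\eta\,\xi_I'(i)u_i$, and similarly for $\zeta$. Hence
$$
h_i=\begin{cases}
\eta\,\xi_I'(i)\zeta_J(i)\,\big(u_i+O(\eta)\big),& i\in I\setminus J,\\
\eta\,\xi_I(i)\zeta_J'(i)\,\big(v_i+O(\eta)\big),& i\in J\setminus I,\\
\eta^2\xi_I'(i)\zeta_J'(i)\,\big(u_iv_i-1+O(\eta)\big),& i\in I\cap J .
\end{cases}
$$
The prefactors are nonzero, and each $O(\eta)$ is $\eta$ times a polynomial in $(\eta,u,v)$. Let $H_\eta:\R^{a+b}\to\R^T$ be the map formed by the last factors, and let $Z_\eta$ be its zero set. Both are defined also for $\eta=0$. Since $T+1\notin I\cup J$,
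\begin{equation}\label{next}
h_{T+1}^2=\xi_I(T+1)^2\zeta_J(T+1)^2\big(1+2\eta\,\ell_\eta(u,v)\big),
\end{equation}
where the prefactor is positive, $\ell_\eta$ is a polynomial in $(\eta,u,v)$, and
$$\ell_0=\sum_{i\in I}\frac{u_i}{T+1-i}+\sum_{j\in J}\frac{v_j}{T+1-j}.$$

Step 2: a constrained well. Let $p_0$ be the point with $u_i=v_i=1$ for $i\in I\cap J$ and all other coordinates zero. Let $U$ be the open cube with center $p_0$ and side length $1$. On $Z_0\cap\overline U$,
$$\ell_0=\sum_{i\in I\cap J}\frac{u_i+u_i^{-1}}{T+1-i},\qquad\text{with } u_i>0\text{ for } i\in I\cap J .$$
So $p_0$ is the unique minimizer of $\ell_0$ on this set. (If $I\cap J=\emptyset$, then $Z_0=\{p_0\}$.) The differential of $H_0$ at $p_0$ is surjective. The implicit function theorem therefore gives points $p_\eta\in Z_\eta\cap U$ with $p_\eta\to p_0$ as $\eta\to0$.

We claim that, for all small $\eta>0$,
\begin{equation}\label{gap}
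h_{T+1}^2(q)>h_{T+1}^2(p_\eta)\qquad\text{for all }q\in Z_\eta\cap\partial U .
\end{equation}
Otherwise, by \eqref{next}, along a sequence $\eta\to0$ there are points $q_\eta\in Z_\eta\cap\partial U$ with $\ell_\eta(q_\eta)\le\ell_\eta(p_\eta)$. A limit point $q\in Z_0\cap\partial U$ satisfies $\ell_0(q)\le\ell_0(p_0)$, a contradiction.

By \eqref{chart}, the cube $U$, viewed as a set of pairs $(\xi,\zeta)$, shrinks to $(\xi_I,\zeta_J)$ as $\eta\to0$. Fix $\eta$ so small that \eqref{gap} holds for every admissible pair and these sets are pairwise disjoint.

Step 3: removing the constraints. By \eqref{gap} and compactness, there is $\gamma>h_{T+1}^2(p_\eta)$ such that $h_{T+1}^2>\gamma$ on $Z_\eta\cap\partial U$. On the compact set $\{q\in\partial U:h_{T+1}^2(q)\le\gamma\}$, the sum $\sum_{i\le T}h_i^2$ has a positive lower bound. For $\varepsilon\le1$,
$$\varepsilon^{-T-1}F\ge\varepsilon^{-1}\sum_{i\le T}h_i^2+h_{T+1}^2 .$$
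Thus $\varepsilon^{-T-1}F>\gamma$ on all of $\partial U$ for small $\varepsilon$. On the other hand,
$$\varepsilon^{-T-1}F(p_\eta)\to h_{T+1}^2(p_\eta)<\gamma\qquad(\varepsilon\to0).$$
Hence $U$ is a well of $F$. There are finitely many admissible pairs, so one small $\varepsilon$ works for all of them.
\end{proof}

\begin{Remark}
The pairs with $I\cap J=\emptyset$ give the classical count $\binom{a+b}a$. The other pairs correspond to polynomials with common roots, which are a known source of spurious critical points in convolutional networks \cite{KMMT22}. Smoothing a crossing into a hyperbola is a classical device of real algebraic geometry. The point of \eqref{F} is the factor $\xi'(i)\zeta'(i)$. It orients every hyperbola so that the next term $h_{T+1}^2$ has a local minimum on it, for all $(I,J)$ at once.
\end{Remark}

If the leading coefficients of $\xi$ and $\zeta$ are also treated as variables, then each $h_i$ is bilinear and \eqref{F} defines a biquadratic form $\widetilde F$. This allows us to multiply the number of peaks of any tensor.

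\begin{theorem}\label{prod}
For all $m,n\ge1$ and $a,b\ge0$,
$$L(m+a,n+b)\ge D(a,b)\,L(m,n).$$
In particular, $L(m,n)\ge D(m-1,n-1)$.
\end{theorem}

\begin{proof}
Let $\B\in\HH$ have $L(m,n)$ peaks. After orthogonal changes of variables, $x_1y_1\ne0$ at every peak. By Lemma \ref{wells}(1), $-R_\B$ has $L(m,n)$ disjoint wells in the affine chart $x_1=y_1=1$.

Introduce new variables $\hat\x\in\R^a$ and $\hat\y\in\R^b$. Regard $(x_1,\hat\x)$ and $(y_1,\hat\y)$ as the coefficients of $\xi$ and $\zeta$, with leading coefficients $x_1$ and $y_1$. For $\delta,\kappa>0$, consider
$$\frac{-\B\x\y\x\y+\delta\widetilde F(x_1,\hat\x;y_1,\hat\y)}{(\|\x\|^2+\kappa\|\hat\x\|^2)(\|\y\|^2+\kappa\|\hat\y\|^2)} .$$
As $\kappa\to0$, this quotient converges uniformly on compact subsets of the chart $x_1=y_1=1$ to
$$\Psi=-R_\B([\x],[\y])+\frac{\delta F(\hat\x,\hat\y)}{\|\x\|^2\|\y\|^2}.$$
Let $U$ be one of the wells of $-R_\B$, and let $V$ be one of the wells in Theorem \ref{del}. Suppose that $(p,q)$ minimizes $\Psi$ on $\overline U\times\overline V$. Then $q$ minimizes $F$ on $\overline V$, so $q\in V$. Also, $p$ minimizes $\Psi(\cdot,q)$ on $\overline U$, and this function differs from $-R_\B$ by $O(\delta)$ uniformly in $q$. So $p\in U$ when $\delta$ is small.

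Thus all the products $U\times V$ are wells of $\Psi$, and they remain wells of the quotient for small $\kappa$. Lemma \ref{wells}(3) gives the first assertion. The second follows from $L(1,1)=1$.
\end{proof}

For fixed $m$, the number $D(m-1,n-1)$ still has order $n^{m-1}$. The missing factor $n$ will come from the denominator of the Rayleigh quotient. We need a quadratic analogue of the classical construction of a Jacobi matrix from a Sturm sequence.

\begin{lemma}\label{border}
Let $\Delta_0=1$. For $j\in[n]$, let $\Delta_j$ be a real polynomial of degree $2j$ with $2j$ distinct real zeros. Suppose that $\Delta_{j-1}>0>\Delta_{j+1}$ at every zero of $\Delta_j$, for $1\le j<n$. Then $\Delta_1,\ldots,\Delta_n$ are the leading principal minors of a real symmetric $n\times n$ matrix ${\bf G}(\tau)$ whose entries are polynomials of degree at most two.
\end{lemma}

\begin{proof}
Put ${\bf G}_1=(\Delta_1)$, and suppose that the leading block ${\bf G}_j$ has been constructed for some $j<n$. At a zero $\theta$ of $\Delta_j$, the adjugate of ${\bf G}_j(\theta)$ is symmetric of rank at most one, and its last diagonal entry is $\Delta_{j-1}(\theta)>0$. Hence
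$$\operatorname{adj}{\bf G}_j(\theta)=\w_\theta\w_\theta^\top,\qquad \w_\theta\ne{\bf0},\qquad {\bf G}_j(\theta)\w_\theta={\bf0}.$$
Since $\deg\Delta_j=2j$, the coefficient of $\tau^2$ in ${\bf G}_j$ is invertible. The $2j$ vectors $(\w_\theta,\theta\w_\theta)$ are eigenvectors of the block companion matrix of ${\bf G}_j$ for distinct eigenvalues, so they form a basis of $\R^{2j}$. We can therefore choose ${\bf b}(\tau)={\bf b}_0+\tau{\bf b}_1$ with
$${\bf b}(\theta)^\top\w_\theta=\sqrt{-\Delta_{j+1}(\theta)}\qquad\text{at every zero $\theta$ of $\Delta_j$}.$$
The polynomial $\Delta_{j+1}+{\bf b}^\top(\operatorname{adj}{\bf G}_j){\bf b}$ vanishes at these zeros and has degree at most $2j+2$. It thus equals $c\Delta_j$ for a polynomial $c$ of degree at most two. The matrix
$${\bf G}_{j+1}=\begin{pmatrix}{\bf G}_j&{\bf b}\\{\bf b}^\top&c\end{pmatrix}$$
has determinant $c\Delta_j-{\bf b}^\top(\operatorname{adj}{\bf G}_j){\bf b}=\Delta_{j+1}$.
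\end{proof}

\begin{theorem}\label{two}
For every $n\ge1$,
$$\frac{n(n+1)}2\le L(2,n)\le n^2-n+1 .$$
In particular, $L(2,2)=3$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}.

Step 1: the minors. Put $\Delta_0=1$ and $\alpha_0=\beta_0=1$. For $j=1,\ldots,n$, choose a monic polynomial $g_j$ of degree $2j-1$ with distinct zeros, all in $(0,\alpha_{j-1})$. Let $\alpha_j$ be its smallest zero, and set
$$\Delta_j(\tau)=-(\tau+\beta_j)g_j(\tau),\qquad 0<\beta_j<\beta_{j-1}/4 ,$$
with $\beta_j$ specified below. Then $\Delta_j>0$ on $(-\beta_j,\alpha_j)$, while $\Delta_j<0$ for $\tau<-\beta_j$ and for $\tau\ge\alpha_{j-1}$. The zeros of $\Delta_j$ lie in $\{-\beta_j\}\cup[\alpha_j,\alpha_{j-1})$. So the hypotheses of Lemma \ref{border} hold.

On $(-\beta_{j-1},\alpha_{j-1})\setminus\{0\}$, consider
$$\rho_j(\tau)=\frac{\Delta_j(\tau)}{\tau^2\Delta_{j-1}(\tau)}.$$
There are $j-1$ intervals between consecutive zeros of $g_j$ on which $\Delta_j<0$. Each of them is a well of $\rho_j$. As $\beta_j\to0$, the value $\rho_j(-\beta_{j-1}/2)$ stays bounded, while $\rho_j(-\beta_j)=0$ and
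$$\rho_j(-2\beta_j)=\frac{g_j(-2\beta_j)}{4\beta_j\Delta_{j-1}(-2\beta_j)}\to-\infty .$$
We choose $\beta_j$ so small that $(-\beta_{j-1}/2,-\beta_j)$ is one more well of $\rho_j$.

These $j$ intervals lie in $(-\beta_{j-1},-\beta_j)\cup(\alpha_j,\alpha_{j-1})$. Over all $j$, we obtain $n(n+1)/2$ pairwise disjoint intervals. On the closure of an interval from stage $j$,
\begin{equation}\label{signs}
\tau\ne0,\qquad \Delta_1(\tau),\ldots,\Delta_{j-1}(\tau)>0,\qquad \Delta_j(\tau)\le0 .
\end{equation}

Step 2: the denominator. Let ${\bf G}$ be given by Lemma \ref{border}. For $K>0$, put
$$Q_2(\y)=\sum_{i=1}^nK^iy_i^2,\qquad \mu_K(\tau)=\min_{\y\ne{\bf0}}\frac{\y^\top{\bf G}(\tau)\y}{Q_2(\y)} .$$
We claim that, whenever \eqref{signs} holds,
\begin{equation}\label{pivot}
\lim_{K\to\infty}K^j\mu_K(\tau)=\frac{\Delta_j(\tau)}{\Delta_{j-1}(\tau)}=:-c_0 .
\end{equation}
Indeed, $K^j\mu_K(\tau)>-c$ if and only if ${\bf M}={\bf G}(\tau)+c\operatorname{diag}(K^{i-j})_{i\in[n]}$ is positive definite. If $c<c_0$, the $j$th leading minor of ${\bf M}$ tends to $\Delta_j+c\Delta_{j-1}<0$. If $c>c_0\ge0$, the leading $j\times j$ block tends to a positive definite matrix by Sylvester's criterion. The remaining diagonal entries tend to $+\infty$ and the off-diagonal entries are fixed, so ${\bf M}$ is eventually positive definite. This proves \eqref{pivot}.

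It follows that $K^j\mu_K(\tau)/(\tau^2+K^{-1})\to\rho_j(\tau)$. Apply this at both endpoints of each interval and at an interior minimizer of $\rho_j$. For one large $K$, all the intervals are then wells of $\mu_K(\tau)/(\tau^2+K^{-1})$. Finally, put
$$E(\x,\y)=x_1^2\,\y^\top{\bf G}(x_2/x_1)\y,\qquad Q_1(\x)=K^{-1}x_1^2+x_2^2 .$$
With $\tau=x_2/x_1$, the product of each interval with $\R P^{n-1}$ is a well of $E/(Q_1Q_2)$. Lemma \ref{wells}(3) completes the proof.
\end{proof}

Combining the two constructions gives the main result.

\begin{theorem}\label{thmain}
The inequalities \eqref{main} hold for all $m,n\ge2$. Consequently:

(1) The two sides of \eqref{main} differ by a factor of at most $9\cdot2^{\min\{m,n\}}$.

(2) For every fixed $m\ge2$, $L(m,n)=\Theta(n^m)$ as $n\to\infty$.

(3) For every $n\ge2$, $(3+2\sqrt2)^{n-1}/n\le L(n,n)\le9^n/8$.
\end{theorem}

\begin{proof}
By Theorems \ref{upper} and \ref{prod}, only the inequality $D(m,n)\le72L(m,n)$ in \eqref{main} remains to be proved. By symmetry, assume $m\le n$. Put $a=m-2$, and let $d_j=D(a,n-j)$ for $0\le j\le n$ and $d_j=0$ for $j>n$. Theorems \ref{prod} and \ref{two} give
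\begin{equation}\label{comb}
L(m,n)\ge\frac{j(j+1)}2\,d_j\qquad(1\le j\le n).
\end{equation}
Since $(1+v)^2/(1-v)^2=1+\sum_{j\ge1}4jv^j$, formula \eqref{gf} yields
\begin{equation}\label{conv}
D(m,n)=d_0+\sum_{j\ge1}4j\,d_j .
\end{equation}

By \eqref{gf}, the sequence $D(a,\cdot)$ is a convolution of copies of $(1,1)$ and $(1,1,1,\ldots)$. Convolution preserves log-concavity of nonnegative sequences without internal zeros \cite{S89}. Hence $(d_j)$ is log-concave, and it is clearly nonincreasing.

Next, $d_1\ge d_0/3$. This is trivial for $a=0$. For $a\ge1$, we have
$$\binom{a-1}k\binom nk=\Big(1-\frac ka\Big)\binom ak\binom nk\le\Big(1-\frac kn\Big)\binom ak\binom nk=\binom ak\binom{n-1}k .$$
So $D(a-1,n)\le D(a,n-1)$, and \eqref{rec} gives $d_0\le3d_1$.

Let $q$ be the least index with $d_q<d_0/4$. Then $2\le q\le n+1$, and log-concavity gives $d_j\le4^{-i}d_0$ for $j\ge iq$. Put $S_0=0$ and, for $i\ge1$,
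$$S_i=1+\sum_{1\le j<iq}4j\le2i^2q^2 .$$
From \eqref{conv} and $\sum_{i\ge1}i^24^{-i}=20/27$, we obtain
$$D(m,n)\le d_0\sum_{i\ge0}4^{-i}(S_{i+1}-S_i)=3d_0\sum_{i\ge1}4^{-i}S_i\le\frac{40}9q^2d_0 .$$
On the other hand, \eqref{comb} with $j=q-1$ gives
$$L(m,n)\ge\frac{q(q-1)}8d_0\ge\frac{q^2d_0}{16}.$$
Since $16\cdot40/9<72$, this proves \eqref{main}.

Part (1) holds because only the terms with $k\le\min\{m,n\}$ are nonzero. Part (2) follows from (1) and $D(m,n)\sim(2n)^m/m!$. For (3), the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
D(n-1,n-1)\ge\frac1n\Big(\sum_k2^{k/2}\binom{n-1}k\Big)^2=\frac{(3+2\sqrt2)^{n-1}}n,
\end{equation}
and $\sum_k4^k\binom nk^2\le\big(\sum_k2^k\binom nk\big)^2=9^n$.
\end{proof}

\section{Special classes and numerical values}

\subsection{Analysis of special classes}

The stiffness tensor of an elastic solid satisfies $c_{ijkl}=c_{jikl}=c_{klij}$ and is positive definite as a quadratic form on symmetric matrices. For $n=3$, it has $21$ independent components. Its form $\C\x\y\x\y$ is biquadratic, and the minimum of $R_\C$ measures strong ellipticity. These restrictions do not remove the spurious solutions.

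\begin{corollary}\label{elastic}
For every $n\ge2$, there is a positive definite stiffness tensor $\C$ such that $R_\C$ has at least $D(n-1,n-1)$ strict local minimizers on $X$. For $n=3$, there are at least $13$. Here $([\x],[\y])$ and $([\y],[\x])$ are counted separately when they differ.
\end{corollary}

\begin{proof}
Take $a=b=n-1$, and let $\x,\y$ be the coefficient vectors of $\xi,\zeta$, with leading coefficients $x_1,y_1$. Each $h_i$ is a symmetric bilinear form. Hence $\widetilde F$ is a positive semidefinite quadratic form in ${\bf S}=\x\y^\top+\y\x^\top$. Let $Q(\x)=x_1^2+\kappa\sum_{i\ge2}x_i^2$. For small $\kappa$, the quotient $\widetilde F/(Q(\x)Q(\y))$ retains the wells of Theorem \ref{del}. Rescale the coordinates of $\x$ and $\y$ in the same way, and add a small positive multiple of $\operatorname{tr}{\bf S}^2$. We obtain an open set of positive definite stiffness tensors $\C$ for which $R_\C$ has the same $D(n-1,n-1)$ disjoint wells $U_i$.

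Each function $\C\mapsto\min_{\overline{U_i}}R_\C$ is concave, and hence differentiable almost everywhere. Choose $\C$ at which all of them are differentiable. Every minimizer $p$ in $\overline{U_i}$ gives a supergradient $\C'\mapsto R_{\C'}(p)$, so all minimizers in $\overline{U_i}$ give the same functional. For unit vectors $\x,\y$, this functional determines $\pm{\bf S}$. Since $\w^\top{\bf S}\w=2(\x^\top\w)(\y^\top\w)$, it determines the unordered pair $\{[\x],[\y]\}$. Thus $U_i$ contains one or two minimizers, and they are strict.
\end{proof}

The experiments in \cite[Example 4.4]{DS26} show stable behavior on random tensors with positive entries. Positivity alone does not guarantee this, even when the entries are nearly equal.

\begin{corollary}\label{positive}
Let $m,n\ge2$ and $0<\delta<1$. There is a nonempty open set of tensors in $\HH$ with all entries in $(1-\delta,1+\delta)$ that have at least $L(m-1,n-1)$ peaks with distinct M-eigenvalues in $(0,\delta)$, although $\lambda^*\ge(1-\delta)mn$.
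\end{corollary}

\begin{proof}
Let ${\bf P}_1,{\bf P}_2$ be the orthogonal projections onto the hyperplanes $\sum x_i=0$ and $\sum y_j=0$. On these hyperplanes, take a tensor $\B$ with $L(m-1,n-1)$ peaks. After adding a multiple of $\|\x\|^2\|\y\|^2$ to its form $E$, we have $R_\B>0$. Define
$$\A\x\y\x\y=\Big(\sum_ix_i\Big)^2\Big(\sum_jy_j\Big)^2+\varepsilon E({\bf P}_1\x,{\bf P}_2\y).$$
For unit vectors, let $\alpha=\sum x_i/\sqrt m$, $\beta=\sum y_j/\sqrt n$ and $p=([{\bf P}_1\x],[{\bf P}_2\y])$. Then
$$R_\A=mn\,\alpha^2\beta^2+\varepsilon(1-\alpha^2)(1-\beta^2)R_\B(p).$$
Every peak of $\B$, together with $\alpha=\beta=0$, is therefore a peak of $\A$. As $\varepsilon\to0$, the values of these peaks tend to $0$ and all entries of $\A$ tend to $1$. Now fix a small $\varepsilon$ and apply Lemma \ref{wells}(1) and (2). Evaluating $R_\A$ at the all-ones vectors gives the bound for $\lambda^*$.
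\end{proof}

\begin{Remark}
By Sard's theorem, a small generic linear perturbation of \eqref{F} with $a=b$ is a quartic in $r=2a$ variables with at least $D(a,a)$ nondegenerate local minimizers. By \eqref{cs}, this number is at least $(1+\sqrt2)^r/(a+1)$. Qi and Teo \cite{QT03} conjectured that a quartic in $r$ variables has at most $2^r$ isolated local minimizers. We do not claim the first counterexample: we recall a bivariate quartic with five local minimizers from a MathOverflow discussion, and sums of copies of it give $5^{r/2}$. The present count has the larger base $1+\sqrt2>\sqrt5$, even though the polynomial is quadratic in each of two groups of variables.
\end{Remark}

\subsection{Comparison of the bounds}

In Table \ref{tab}, ``Segre degree'' is the classical count $\binom{m+n-2}{m-1}$, which \cite{BS20} improves to $10$ for $(m,n)=(3,3)$. The lower bound is the larger of $D(m-1,n-1)$ and the best value in \eqref{comb}. The upper bound comes from Theorem \ref{upper}. All entries are values of proved formulas.

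\begin{table}[ht]
\centering
\caption{Bounds for $L(m,n)$.}\label{tab}
\medskip
\begin{tabular}{crrr}
\hline
$(m,n)$ & Segre degree & lower bound & upper bound\\
\hline
$(2,2)$ & 2 & 3 & 3\\
$(2,3)$ & 3 & 6 & 7\\
$(3,3)$ & 6 & 13 & 27\\
$(3,10)$ & 55 & 196 & 1231\\
$(3,30)$ & 465 & 4410 & 35091\\
$(4,4)$ & 20 & 63 & 233\\
$(5,5)$ & 70 & 321 & 1929\\
$(10,10)$ & 48620 & 1462563 & 81726035\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We determined the largest number of local solutions of the unconstrained M-eigenvalue model up to a factor that depends only on the smaller dimension. This number has order $n^m$ for fixed $m\ge2$, and it is at least $(3+2\sqrt2)^{n-1}/n$ for $m=n$. The same exponential rate is reached by positive definite stiffness tensors and by tensors with nearly equal positive entries.

These are worst-case results. The constructions use widely separated scales, and they do not estimate the probability that a random start fails on a typical tensor. We have not determined $L(m,n)$ exactly for $m,n\ge2$, except for $L(2,2)=3$. The exponential growth rate of $L(n,n)$, which lies between $3+2\sqrt2$ and $9$, also remains open.

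\begin{thebibliography}{99}

\bibitem{A91} Auchmuty G, {\it Globally and rapidly convergent algorithms for symmetric eigenproblems}, SIAM Journal on Matrix Analysis and Applications, (1991), 12(4): 690-706.

\bibitem{BS05} Banderier C, Schwer S, {\it Why Delannoy numbers?}, Journal of Statistical Planning and Inference, (2005), 135(1): 40-54.

\bibitem{BS20} Buckley A, \v Sivic K, {\it New examples of extremal positive linear maps that are not completely positive}, arXiv:1611.09513.

\bibitem{DLMO07} Dahl G, Leinaas J, Myrheim J, Ovrum E, {\it A tensor product matrix approximation problem in quantum physics}, Linear Algebra and its Applications, (2007), 420(2-3): 711-725.

\bibitem{DH16} Draisma J, Horobe\c t E, {\it The average number of critical rank-one approximations to a tensor}, arXiv:1408.3507.

\bibitem{DLS26} Du Z, Liu H, Song Y, {\it M-eigenpairs of partially symmetric tensors: exact reformulation and perturbation bounds}, arXiv:2609.07202, (2026).

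\bibitem{DS26} Du Z, Song Y, {\it An efficient memory gradient method for extreme M-eigenvalues of elastic type tensors}, arXiv:2602.01152, (2026).

\bibitem{FO14} Friedland S, Ottaviani G, {\it The number of singular vector tuples and uniqueness of best rank-one approximation of tensors}, Foundations of Computational Mathematics, (2014), 14(6): 1209-1242.

\bibitem{HDQ09} Han D, Dai H, Qi L, {\it Conditions for strong ellipticity of anisotropic elastic materials}, Journal of Elasticity, (2009), 97: 1-13.

\bibitem{KMMT22} Kohn K, Merkh T, Mont\'ufar G, Trager M, {\it Geometry of linear convolutional networks}, SIAM Journal on Applied Algebra and Geometry, (2022), 6(3): 368-406.

\bibitem{K18} Kozhasov K, {\it On fully real eigenconfigurations of tensors}, SIAM Journal on Applied Algebra and Geometry, (2018), 2(2): 339-347.

\bibitem{L26} Lasserre J B, {\it Benign cubic and quartic forms on the sphere}, arXiv:2610.31403, (2026).

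\bibitem{LNQY09} Ling C, Nie J, Qi L, Ye Y, {\it Biquadratic optimization over unit spheres and semidefinite programming relaxations}, SIAM Journal on Optimization, (2009), 20(3): 1286-1310.

\bibitem{M24} McKenna B, {\it Complexity of bipartite spherical spin glasses}, Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, (2024), 60(1): 636-657.

\bibitem{M63} Milnor J, {\it Morse Theory}, Princeton University Press, (1963).

\bibitem{QDH09} Qi L, Dai H, Han D, {\it Conditions for strong ellipticity and M-eigenvalues}, Frontiers of Mathematics in China, (2009), 4(2): 349-364.

\bibitem{QT03} Qi L, Teo K L, {\it Multivariate polynomial minimization and its application in signal processing}, Journal of Global Optimization, (2003), 26: 419-433.

\bibitem{Q15} Quarez R, {\it On the real zeros of positive semidefinite biquadratic forms}, Communications in Algebra, (2015), 43(3): 1317-1353.

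\bibitem{S89} Stanley R, {\it Log-concave and unimodal sequences in algebra, combinatorics, and geometry}, Annals of the New York Academy of Sciences, (1989), 576: 500-535.

\bibitem{WQZ09} Wang Y, Qi L, Zhang X, {\it A practical method for computing the largest M-eigenvalue of a fourth-order partially symmetric tensor}, Numerical Linear Algebra with Applications, (2009), 16(7): 589-601.

\end{thebibliography}
\end{document}
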